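# HOW GOOD IS THE BEST NUMBER OF BINS? SHARP ORACLE RATES FOR PARTITION-BASED SOBOL' INDEX ESTIMATION

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

This paper determines the accuracy of the partition-based Sobol' index estimator when an oracle chooses the number of bins to minimize the true mean squared error (MSE). For a first-order index and outputs of bounded kurtosis, the worst-case oracle MSE has exact order $n^{-2/3}$ without any smoothness assumption, although no estimator is uniformly consistent in this setting. The order is $n^{-1}$ exactly when the Hölder exponent of the conditional mean is at least $1/6$, whereas estimators need $1/4$. On average over sample sizes, a bounded conditional mean already gives $n^{-1}$. We prove matching upper and lower bounds for input groups of any size and for data-driven bin selection. We also show that oracle tuning does not make rank-based or nearest-neighbor estimators uniformly consistent.

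## 1 INTRODUCTION

Global sensitivity analysis attributes the variability of a model output to its inputs, most often through Sobol' indices. When only an existing dataset is available, these indices can be estimated by partitioning the input range (Plischke et al. 2013), by ranks (Gamboa et al. 2022; Klein and Rochet 2024), or by nearest neighbors (Devroye et al. 2018).

The partition-based estimator depends on a number of bins $H$. Zhang and Chen (2025) write its bias as a difference of two nonnegative terms. They bound the terms separately and obtain an MSE of order $n^{-1}$ for a Lipschitz conditional mean. Their experiments use the value $H^*$ that minimizes the MSE under the true model, both as the target of their selection algorithm and in comparisons with other methods. This oracle can make the two terms cancel, so separate bounds do not describe it. We ask how accurate it is.

Existing theory concerns procedures that do not know the model. For a conditional mean of smoothness $s$ in $d$ inputs, the standard optimal MSE for quadratic functionals is $n^{-1}+n^{-8s/(4s+d)}$. This rate goes back to Bickel and Ritov (1988) for densities. For residual variances with $s\le1$, see Robins et al. (2008), Shen et al. (2020), and Aronow and Lopatto (2026). Castellan et al. (2020) find the same threshold $s=1/4$ for first-order Sobol' indices, and Portone et al. (2025) derive limit laws for a fixed partition.

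The idea of cancellation is known in kernel density estimation. Jones and Sheather (1991) offset smoothing bias against diagonal terms. Hazelton (1998) and Sain and Scott (2002) study bandwidths with zero pointwise bias. Devroye and Lugosi (2000) show that an oracle variable bandwidth cannot be imitated. A bandwidth is continuous, however, while $H$ is an integer. Adding one bin moves every interior boundary, and the bias can jump over zero.

We show that these jumps are controlled by the greatest common divisors of the bin counts, and we construct models for which the resulting bounds are sharp. To our knowledge, the oracle rates obtained are new. For rough models they are polynomially faster than the minimax rate.

Section 2 defines the oracle and Section 3 gives its rates. Section 4 treats data-driven selection, Section 5 considers competing estimators, and Section 6 closes. All proofs appear in the appendices.

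## 2 THE PARTITION-BASED ESTIMATOR AND ITS ORACLE

Let $Y$ be the model output and $X$ a group of $d$ inputs with values in $Q=[0,1)^d$. Write $m(x)=\mathbb E(Y\mid X=x)$. The Sobol' index and its partition-based estimator are invariant under affine changes of $Y$, so we take $\mathbb EY=0$ and $\operatorname{Var}Y=1$. The index is then
$$S=\operatorname{Var}m(X)=1-\sigma^2,\qquad \sigma^2:=\mathbb E(Y-m(X))^2 .$$

The dataset consists of $n\ge2$ independent copies of $(X,Y)$. Cut each axis into $H$ equal intervals, which gives $H^d$ bins. Let $B(x)$ be the bin containing $x$, and let $\bar Y_B$ be the average output in bin $B$. The estimator of Zhang and Chen (2025) can be written as
$$\widehat S_H=1-\frac{\widehat r_H}{\widehat V},\qquad \widehat r_H=\frac1n\sum_{i=1}^n\big(Y_i-\bar Y_{B(X_i)}\big)^2,\qquad \widehat V=\widehat r_1 .$$
We set $\widehat S_H=0$ if $\widehat V=0$, so that $\widehat S_H\in[0,1]$ always. The *oracle risk* of a distribution $P$ of $(X,Y)$ is
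$$R_n(P):=\inf_{H\ge1}\mathbb E_P(\widehat S_H-S)^2 .$$
Every positive integer $H$ is allowed. It may depend on $P$ and $n$, but not on the data.

## 3 THEORETICAL ANALYSIS OF THE ORACLE

Fix $\kappa\ge1$, $L>0$, and $s\in[0,1]$. We write $|\cdot|$ for the maximum norm on $\mathbb R^d$ and $\|\cdot\|$ for $L^2$ norms.

**Assumption 1** $X$ is uniform on $Q$.

**Assumption 2** $\mathbb EY^4\le\kappa$.

**Assumption 3** $|m(x)-m(x')|\le L|x-x'|^s$ for all $x\ne x'$.

Assumption 1 covers independent inputs with known continuous distributions, after transforming each input. For $s=0$, Assumption 3 only requires $m$ to be bounded. Let $\mathcal P$ be the class defined by Assumptions 1 and 2, and let $\mathcal P_s$ be the class defined by all three. Positive constants $c$ and $C$, and those implicit in $\asymp$, depend only on $d,s,L,\kappa$. Rates refer to sufficiently large $n$.

Let $\Pi_H$ replace a function by its bin averages. For integer $H\ge1$ and real $h\ge1$, define
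$$e_H=\|m-\Pi_Hm\|^2,\qquad q_n(h)=\frac{h^d}{n}\Big(1-(1-h^{-d})^n\Big),$$
$$b_n(H)=q_n(H)\sigma^2-(1-q_n(H))e_H=q_n(H)-S+(1-q_n(H))\|\Pi_Hm\|^2. \tag{1}$$
This is a closed form of the bias in Proposition 1 of Zhang and Chen (2025). It determines the MSE up to a parametric term.

**Proposition 1** Under Assumptions 1 and 2, for every $H$,
$$\Big|\{\mathbb E(\widehat S_H-S)^2\}^{1/2}-|b_n(H)|\Big|\le 9\sqrt{\kappa/n}.$$

Appendix A.1 contains the proof. If one value of $H$ must serve all of $\mathcal P_s$, cancellation does not improve the rate:
$$\inf_H\sup_{P\in\mathcal P_s}\mathbb E(\widehat S_H-S)^2\asymp n^{-1}+n^{-4s/(2s+d)} \tag{2}$$
(see Appendix A.4). Our main result exchanges the infimum and the supremum.

**Proposition 2** For every $d\ge1$ and $s\in[0,1]$,
$$\sup_{P\in\mathcal P}R_n(P)\asymp n^{-2/(3d)},\qquad \sup_{P\in\mathcal P_s}R_n(P)\asymp n^{-1}+n^{-(4s+2/3)/(2s+d)} .$$

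Appendices A.2–A.4 give the proof. Two remarks follow. First, the oracle has the parametric rate exactly when $s\ge d/2-1/3$, which is $s\ge1/6$ for first-order indices. Second, (1) explains why smoothness is unnecessary. If $m$ oscillates much faster than the bins, then $\Pi_Hm\approx0$ and the oracle solves $q_n(H)\approx S$. It then reaches the correct value through overfitting alone. The difficult models are those that resonate with the bins near the point where the bias changes sign.

No model can be this difficult at many nearby sample sizes.

**Proposition 3** For every $d\ge1$ and $s\in[0,1]$,
$$\sup_{P\in\mathcal P_s}\ \frac1n\sum_{k=n}^{2n-1}R_k(P)\asymp n^{-1}+n^{-(4s+1)/(2s+d)} .$$

This is proved together with Proposition 2. For $d=1$, the order is $n^{-1}$ even when $s=0$. By Markov's inequality, every $P\in\mathcal P_0$ then satisfies $R_k(P)\le t/k$ for all but a fraction $C/t$ of the sample sizes $k\in[n,2n)$.

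## 4 DATA-DRIVEN CHOICE OF THE NUMBER OF BINS

We next determine how much of this accuracy a selection rule can retain. The following rule uses a pilot estimate that combines a degrees-of-freedom correction in the spirit of Kelley (1935) with the small bins of Robins et al. (2008).

**Algorithm 1** Selecting the number of bins by matching a pilot estimate

1. Set $G=\lceil n^{2/(4s+d)}\rceil$.
2. Compute $\widetilde S=\max\{0,\ 1-(1-\widehat S_G)/(1-q_n(G))\}$.
3. Return the smallest $H$ that minimizes $|\widehat S_H-\widetilde S|$.

A minimizer exists because a finite dataset has only finitely many partitions.

**Proposition 4** Let $T$ range over all estimators and $\widehat H$ over all data-dependent bin counts. Then
$$\inf_T\sup_{P\in\mathcal P_s}\mathbb E(T-S)^2\asymp n^{-1}+n^{-8s/(4s+d)}, \tag{3}$$
$$\inf_{\widehat H}\sup_{P\in\mathcal P_s}\mathbb E(\widehat S_{\widehat H}-S)^2\asymp n^{-1}+n^{-8s/(4s+d)}+n^{-(4s+2/3)/(2s+d)} . \tag{4}$$
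The pilot attains (3), and Algorithm 1 attains (4).

Appendix B.1 proves both statements. The rate (3) is the classical one, which we verify for our class. The new term in (4) matters for groups of inputs. For three inputs and a Lipschitz mean, the best selection rule has MSE of order $n^{-14/15}$, while the pilot attains $n^{-1}$. For one input, Proposition 2 and (3) show that the oracle cannot be imitated on rough classes.

**Corollary 1** Let $d=1$ and $s<1/4$. Every estimator $T$ satisfies
$$\sup_{P\in\mathcal P_s}\frac{\mathbb E_P(T-S)^2}{R_n(P)+n^{-1}}\ge cn^{\omega},\qquad \omega=\min\Big\{1,\frac{4s+2/3}{2s+1}\Big\}-\frac{8s}{4s+1}>0 .$$

Table 1: Worst-case MSE of the partition-based estimator for a first-order index.

| Choice of $H$ | Order over $\mathcal P_0$ | Order is $n^{-1}$ exactly when |
|---|---|---|
| One value for the whole class | $1$ | $s\ge1/2$ |
| Best data-driven rule | $1$ | $s\ge1/4$ |
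| Oracle | $n^{-2/3}$ | $s\ge1/6$ |
| Oracle, averaged over sample sizes | $n^{-1}$ | $s\ge0$ |

## 5 COMPARISON WITH RANK-BASED AND NEAREST-NEIGHBOR ESTIMATORS

Consider a family of at most $n$ estimators of the form
$$T_\ell=\frac{\widehat g_\ell-\bar Y^2}{\widehat V},\qquad \widehat g_\ell=\frac1n\sum_{i\ne j}w^{(\ell)}_{ij}Y_iY_j,\qquad \sum_{i\ne j}\big(w^{(\ell)}_{ij}\big)^2\le4n,$$
where $\bar Y$ is the sample mean and the weights depend only on $X_1,\dots,X_n$. This includes averages over $\ell$ nearest neighbors, excluding the point itself, and averages over the first $\ell$ rank lags.

**Proposition 5** For any such family, $\displaystyle\liminf_{n\to\infty}\ \sup_{P\in\mathcal P}\ \min_\ell\mathbb E(T_\ell-S)^2\ge1$.

Appendix B.2 contains the proof. The corresponding quantity for the partition-based estimator tends to zero. Tuning each method to its true MSE can therefore give the partition-based method an advantage that no user can realize. This worst-case statement does not contradict the findings of Zhang and Chen (2025) for their Lipschitz test functions.

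## 6 CONCLUSION

We obtained sharp rates for the partition-based estimator under oracle and data-driven choices of the number of bins. The oracle converges polynomially without smoothness, because the bin count itself carries information about the index. It should therefore be used cautiously as a benchmark. Our analysis assumes known input distributions and a common bin count on all axes. Bins defined by empirical quantiles remain to be studied.

## A PROOFS FOR SECTION 3

### A.1 Proof of Proposition 1

Put $z=1-H^{-d}$, and let $n_B$ count the observations in bin $B$. Given the counts, the expected sum of squares within $B$ is $(n_B-1)_+\operatorname{Var}(Y\mid X\in B)$. Since $\mathbb E(n_B-1)_+=nH^{-d}(1-q_n(H))$,
$$\mathbb E\widehat r_H=(1-q_n(H))(\sigma^2+e_H)=\sigma^2-b_n(H). \tag{5}$$

Suppose observation $i$ shares its bin with $j$ others, whose average output is $\bar Y'$. Deleting it reduces $n\widehat r_H$ by $\frac j{j+1}(Y_i-\bar Y')^2$, and by zero if $j=0$. Given the bin $B$ and $j\ge1$, the second moment of this reduction is at most $16\,\mathbb E(Y^4\mid X\in B)$. The count $j$ is independent of the bin, so the Efron–Stein inequality gives
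$$\operatorname{Var}\widehat r_H\le16\kappa(1-z^{n-1})/n. \tag{6}$$
In particular, $\|\widehat V-1\|\le5\sqrt{\kappa/n}$. Finally, $\widehat r_H=(1-\widehat S_H)\widehat V$ yields
$$\widehat S_H-S=b_n(H)-(\widehat r_H-\mathbb E\widehat r_H)+(1-\widehat S_H)(\widehat V-1). \tag{7}$$
The triangle inequality completes the proof. □

### A.2 Three Lemmas

Write $\theta_n=q_n/(1-q_n)$ and $z=1-h^{-d}$.

**Lemma 1** For $n\ge2$ and $h\ge1$:

(a) $q_n\le h^d/n$ and $1-z^{n-1}\le2(1-q_n)$. Moreover, $q_n\asymp\min(1,h^d/n)$, $1-q_n\asymp\min(1,n/h^d)$, and $\theta_n\asymp h^d/n$.

(b) $0\le hq_n'\le d\min\{q_n,2(1-q_n)\}$, and hence $0\le h\theta_n'\le3d\theta_n$.

(c) $1+1/(n+1)\le\theta_n/\theta_{n+1}\le1+5/n$.

*Proof.* We have $q_n=n^{-1}\sum_{j=0}^{n-1}z^j$. Since $j\mapsto1-z^j$ is nondecreasing and concave, $\frac12(1-z^{n-1})\le1-q_n\le1-z^{n-1}$. Together with $1-z^j\asymp\min(1,jh^{-d})$, this gives (a). Part (b) follows from $hq_n'=d(q_n-z^{n-1})$.

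For (c), the identity $q_n-q_{n+1}=(q_n-z^n)/(n+1)$ gives
$$\frac{\theta_n}{\theta_{n+1}}=1+\frac{q_n-z^n}{(n+1)q_{n+1}(1-q_n)}=\frac{q_n}{q_{n+1}}\Big(1+\frac{q_n-z^n}{(n+1)(1-q_n)}\Big).$$
The arithmetic–geometric mean inequality gives $z^n\le q_n^2$, so the first expression yields the lower bound. For the upper bound, use $q_n/q_{n+1}\le(n+1)/n$ and $q_n-z^n\le2(1-z^{n-1})\le4(1-q_n)$ in the second. □

We now split $e_H$ into a slowly varying part and a remainder. For $x\in Q$ and $t\in\mathbb R^d$, let
$$F(x,t)=\tfrac12(m(x+t)-m(x))^2\ \text{ if }x+t\in Q,\qquad F(x,t)=0\ \text{ otherwise},$$
$$\mathcal K_H(x,t)=H^d\prod_{j=1}^d\mathbf 1\{\lfloor Hx_j\rfloor=\lfloor H(x_j+t_j)\rfloor\},\qquad \bar{\mathcal K}_h(t)=\prod_{j=1}^d h(1-h|t_j|)_+ .$$
Then $e_H=\iint\mathcal K_HF$. Also $\bar{\mathcal K}_H=\int_Q\mathcal K_H\,dx$, which is the limiting kernel of the averaged shifted histogram (Scott 1985). Set
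$$\bar F(t)=\int_QF(x,t)\,dx,\qquad \bar e(h)=\int\bar{\mathcal K}_h\bar F,\qquad a_H=e_H-\bar e(H).$$

**Lemma 2** For $h\ge1$, $\sup_{|t|\le1/h}\bar F(t)\le C\bar e(h)$. Consequently $e_H\le C\bar e(H)$, and $\bar e(h')\le C\bar e(h)$ for $h'\ge h$. Moreover, $\bar e$ is locally Lipschitz, with $|h\bar e'(h)|\le C\bar e(h)$ almost everywhere.

*Proof.* Let $|t|\le1/h$ and $x,x+t\in Q$. Both points lie in a cube of side $1/h$ within $[0,1]^d$. Average the inequality
$$(m(x+t)-m(x))^2\le2(m(y)-m(x))^2+2(m(y)-m(x+t))^2$$
over $y$ in that cube, and integrate in $x$. This gives $\bar F(t)\le4h^d\int_{|u|\le1/h}\bar F(u)\,du$. Taking $y$ to be the midpoint instead gives $\bar F(u)\le4\bar F(u/2)$. The first claim follows because $\bar{\mathcal K}_h\ge(h/2)^d$ on $|u|\le1/(2h)$.

The other claims follow from the first. Indeed, the kernels at scale $h$ vanish for $|t|>1/h$ and are at most $h^d$, and $|\partial_h\bar{\mathcal K}_h|\le dh^{d-1}$. □

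The next lemma is the key step. It combines a Bessel inequality of Selberg type with the classical link between dilated periodic functions and greatest common divisors (see Gál 1949).

**Lemma 3** Let $N\ge1$ be an integer, let $\Lambda\ge1$, and put $M_N=\sup_{|t|\le1/N}\int_QF(x,t)^2dx$. Let $I_1,I_2,\dots$ be disjoint blocks of $W\ge\sqrt N$ consecutive integers in $[N,\Lambda N]$. Then, with $C$ depending only on $d$ and $\Lambda$,
$$\sum_j\min_{H\in I_j}a_H^2\le CM_N/W .$$

*Proof.* Put $U_H=\mathcal K_H-\bar{\mathcal K}_H$ and $F_N=F\,\mathbf 1\{|t|\le1/N\}$. For $H\ge N$, we have $a_H=\langle F_N,U_H\rangle$ in $L^2(Q\times\mathbb R^d)$.

For fixed $t$, each factor of $\mathcal K_H$ is the indicator of an interval, evaluated at the fractional part of $Hx_j$. Hence $U_H(\cdot,t)$ has Fourier coefficients only at $H\ell$ with $\ell\in\mathbb Z^d\setminus\{0\}$. Their moduli are at most $H^d\prod_{j:\ell_j\ne0}(\pi|\ell_j|)^{-1}$. The frequencies common to $U_H$ and $U_G$ lie in $\operatorname{lcm}(H,G)\mathbb Z^d$. For $H,G\in[N,\Lambda N]$, Parseval's identity therefore gives
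$$|\langle U_H,U_G\rangle|\le\Big(\frac{2HG}N\Big)^d\Big[\Big(1+\frac{\gcd(H,G)^2}{3HG}\Big)^d-1\Big]\le CN^{d-2}\gcd(H,G)^2 .$$

Let $\nu(H)=\sum_{k\mid H}1/k$. Since
$$\sum_{G\le\Lambda N}\gcd(H,G)^2\le\sum_{k\mid H}k^2\,\frac{\Lambda N}k=\Lambda NH\nu(H),$$
we get $\sum_G|\langle U_H,U_G\rangle|\le CN^d\nu(H)$. Let $\Sigma=\sum_{N\le H\le\Lambda N}a_H^2/\nu(H)$. By the Cauchy–Schwarz inequality and $2|uv|\le u^2+v^2$,
$$\Sigma^2\le\|F_N\|^2\Big\|\sum_H\frac{a_H}{\nu(H)}U_H\Big\|^2\le\Big(\frac2N\Big)^dM_N\sum_H\frac{a_H^2}{\nu(H)^2}\sum_G|\langle U_H,U_G\rangle|\le CM_N\Sigma .$$
Thus $\Sigma\le CM_N$.

On each block, $\sum_{H\in I_j}\nu(H)\le\sum_{k\le\Lambda N}k^{-1}(W/k+1)\le CW$. Hence $\sum_{H\in I_j}1/\nu(H)\ge cW$, and $cW\sum_j\min_{I_j}a_H^2\le\Sigma$. □

### A.3 Upper Bounds in Propositions 2 and 3

By Proposition 1, it suffices to bound $\inf_Hb_k(H)^2$ for $k\in[n,2n)$. If $\sigma^2=0$, then $b_k(H)\to0$ as $H\to\infty$. We therefore assume $\sigma^2>0$. Write $N_*=n^{1/(2s+d)}$.

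*Locating the sign change.* Let $\bar b_k(h)=q_k(h)\sigma^2-(1-q_k(h))\bar e(h)$. This function is continuous and tends to $\sigma^2$ as $h\to\infty$. If $\bar b_k(1)\ge0$, then $\bar e(1)\le1/(k-1)$, and Lemma 2 gives $|b_k(1)|\le C/n$. We discard these $k$.

For each remaining $k$, choose a root $h_k$, so that $\theta_k(h_k)\sigma^2=\bar e(h_k)$. If $h_k\le h_l$, Lemma 2 gives $\theta_l(h_l)\le C\theta_k(h_k)$, and so $h_l\le Ch_k$. All chosen roots thus lie in $[N,\Lambda N]$, where $N=\lfloor\min_kh_k\rfloor$ and $\Lambda$ depends only on $d$.

Put $\lambda=\min(1,n/N^d)$ and $A=\lambda\bar e(N)>0$. By Lemmas 1 and 2, both terms of $\bar b_k$ have order $A$ throughout $[N,(\Lambda+1)N]$, and $|\bar b_k'|\le CA/N$ there. For $H$ in that range,
$$A\le C\min(1,N^d/n),\qquad |b_k(N)|\le CA,\qquad |b_k(H)|\le C\Big(A\frac{|H-h_k|}N+\lambda|a_H|\Big). \tag{8}$$

Let $\Gamma=\max(A^2,\lambda^2M_N)$. Assumption 2 gives $M_N\le4\kappa$, so $\Gamma\le C$. Under Assumption 3, $F\le CN^{-2s}$ for $|t|\le1/N$. Lemma 2 then gives
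$$A\le CN^{-2s},\qquad\Gamma\le CAN^{-2s}. \tag{9}$$

*One sample size.* Take $W=\lceil(\Gamma N^2/A^2)^{1/3}\rceil\ge N^{2/3}$. If $W\le N$, apply Lemma 3 to the block of length $W$ starting at $\lfloor h_k\rfloor$. By (8),
$$\inf_Hb_k(H)^2\le C\Big(\frac{A^2W^2}{N^2}+\frac\Gamma W\Big)\le C\Big(\frac{A\Gamma}N\Big)^{2/3}.$$
If $W>N$, then $A^3<A\Gamma/N$, and $H=N$ gives the same final bound.

On $\mathcal P$, we have $A\Gamma/N\le C\min(N^{-1},N^{d-1}/n)\le Cn^{-1/d}$. On $\mathcal P_s$, (8) and (9) give
$$A\Gamma/N\le C\min\big(N^{2d-2s-1}n^{-2},\,N^{-6s-1}\big)\le C\big(n^{-2}+N_*^{-6s-1}\big).$$
In the last step, we use the second entry of the minimum for $N\ge N_*$, and bound the first by its endpoint values on $[1,N_*]$. This proves the upper bounds in Proposition 2.

*Averaging over sample sizes.* Let $k<l$. The function $h\mapsto\log(\theta_k(h)\sigma^2/\bar e(h))$ is $C/N$-Lipschitz on $[N,\Lambda N]$ and vanishes at $h_k$. At $h_l$ it equals $\log(\theta_k(h_l)/\theta_l(h_l))$, which is at least $c/n$ by Lemma 1(c). Hence $|h_k-h_l|\ge cN/n$.

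Take $W=\lceil\sqrt N\rceil$, and cover $[N,\Lambda N]$ by intervals $[N+jW,N+(j+1)W)$. Each contains at most $1+CnW/N$ roots. For each $k$, choose the integer minimizing $|a_H|$ in the interval containing $h_k$. Lemma 3 and (8) give
$$\frac1n\sum_k\inf_Hb_k(H)^2\le C\Big(\frac{A^2}N+\frac1n\Big(1+\frac{nW}N\Big)\frac\Gamma W\Big)\le C\Big(\frac\Gamma N+\frac1n\Big).$$
Finally, $\Gamma/N\le C\min(N^{d-2s-1}/n,\,N^{-4s-1})\le C(n^{-1}+N_*^{-4s-1})$. □

### A.4 Lower Bounds in Propositions 2 and 3

For a function $m$ with $|m|\le1$ and $\int m=0$, define the *binary model* by $\mathbb P(Y=\pm1\mid X)=(1\pm m(X))/2$, with $X$ uniform. It belongs to $\mathcal P$, and it can be written as a deterministic model with one additional input.

Write $\varphi_k(x)=\cos(2\pi kx_1)$ and $\operatorname{sinc}u=\sin(\pi u)/(\pi u)$. We use two elementary facts:

- The bin average of a sinusoid of frequency $k$ is its midpoint value times $\operatorname{sinc}(k/H)$.
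- The average of $e^{2\pi i\ell x_1}$ over the bin midpoints is $(-1)^{\ell/H}$ if $H\mid\ell$, and zero otherwise.

In particular,
$$\|\Pi_H\varphi_k\|^2=\tfrac12\operatorname{sinc}^2(k/H)\,\mathbf 1\{H\nmid2k\}. \tag{10}$$

**Step 1: the term $n^{-1}$.** Take $m=\alpha\varphi_1$ with $\alpha>0$ small and fixed. If $H\le2$ or $q_n(H)>1/2$, then $|b_n(H)|\ge c$ by (1) and (10). Otherwise $(1-q_n(H))\|\Pi_H\varphi_1\|^2\ge1/8$.

In a binary model $\widehat V=1-\bar Y^2$, so (7) gives $|\mathbb E\widehat S_H-S-b_n(H)|\le1/n$. In the remaining case, replacing $\alpha$ by $\alpha+n^{-1/2}$ therefore changes $\mathbb E\widehat S_H$ by at least $cn^{-1/2}$. The $\chi^2$ divergence between the two sample distributions is at most $(1+1/n)^n-1<2$. By the Cauchy–Schwarz inequality, $\operatorname{Var}\widehat S_H\ge c/n$. Thus this one model has $R_n\ge c/n$ for all large $n$.

Proposition 1 gives $R_k\ge\frac12\inf_Hb_k(H)^2-C/k$, so only lower bounds on the bias are still needed.

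We can also deduce (2). Its upper bound follows from $|b_n(H)|\le H^d/n+L^2H^{-2s}$. For its lower bound, the binary models $m=0$ and $m=\beta H^{-s}\varphi_H$, with $\beta$ small, have biases $q_n(H)$ and $q_n(H)-\beta^2H^{-2s}/2$. One of these has modulus at least $cN_*^{-2s}$.

**Step 2: a rounding lemma.** Spencer (1985) proved that every $J\times J$ matrix $\mathbf A$ with entries in $[-1,1]$ admits a sign vector $\xi$ with $|\mathbf A\xi|\le C\sqrt J$. He also applied this to polynomials of Rudin–Shapiro type. The bound holds for every subset of the columns. By Lovász et al. (1986), every $p\in[0,1]^J$ therefore admits $\xi\in\{0,1\}^J$ with $|\mathbf A(\xi-p)|\le C\sqrt J$.

**Lemma 4** Suppose $-\rho\le\gamma_j^-\le0\le\gamma_j^+\le\rho$ for $0\le j<W$. There are $\gamma_j\in\{\gamma_j^-,\gamma_j^+\}$ such that $\sup_{|\zeta|=1}|\sum_j\gamma_j\zeta^j|\le C_0\rho\sqrt W$, where $C_0$ is absolute.

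*Proof.* Choose $p_j\in[0,1]$ with $\gamma_j^-+p_j(\gamma_j^+-\gamma_j^-)=0$. As rows of $\mathbf A$, take the real and imaginary parts of $((\gamma_j^+-\gamma_j^-)\zeta^j/(2\rho))_j$ at the $8W$-th roots of unity, padded with zeros. Rounding $p$ gives the bound at these roots. By Bernstein's inequality for polynomials, the supremum on the circle is at most $(1-\pi/8)^{-1}$ times the maximum at the roots. □

**Step 3: models with prescribed resonances.** Let $K=\lfloor\beta N_*\rfloor$, let $1\le W\le K/4$ be an integer, and put $\rho=\eta W^{-1/2}$. The small constants $\eta$ and $\beta$ are fixed below, in that order. Consider $m=\alpha\phi$, where
$$\phi(x)=\varphi_K(x)+\sum_{j=0}^{W-1}\Big(\gamma_j\cos\big(2\pi(2K+j)x_1\big)+\gamma_j'\sin\big(2\pi(2K+j)x_1\big)\Big),\qquad\gamma_j^2+\gamma_j'^2=\rho^2 .$$
The $\gamma_j$ will be chosen by Lemma 4. A second application chooses the signs of the $\gamma_j'$. Thus $\sup|\phi|\le1+2C_0\eta\le2$ and $\|\phi\|^2=(1+\eta^2)/2$.

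Let $\mathcal E(H)=\|\phi-\Pi_H\phi\|^2$ and $\mathcal J=[5K/2,7K/2]$. The nonzero sums and differences of the frequencies of $\phi$ are, up to sign,
$$2K,\qquad K+j,\qquad j-j',\qquad 3K+j,\qquad 4K+j+j'.$$
For $H\in\mathcal J$, the only possible multiple of $H$ among them is $3K+j=H$. Products of a sine and a cosine average to zero over the midpoints. Setting $\gamma_j=0$ for $j\notin[0,W)$, we obtain the exact formula
$$\mathcal E(H)=\bar{\mathcal E}(H)+w(H)\gamma_{H-3K}\qquad(H\in\mathcal J). \tag{11}$$
Here, with $\tau(u)=(1-\operatorname{sinc}^2u)/2$,
$$\bar{\mathcal E}(h)=\tau(K/h)+\rho^2\sum_{j=0}^{W-1}\tau\Big(\frac{2K+j}h\Big),\qquad w(H)=\operatorname{sinc}\Big(\frac KH\Big)\operatorname{sinc}\Big(1-\frac KH\Big)\in\Big[\frac14,1\Big].$$
Since $\tau'>0$ on $(0,1)$, we have $-\bar{\mathcal E}'\asymp1/K$ on $\mathcal J$.

Put $h_0=3K+W/2$ and $\mathcal E_0=\bar{\mathcal E}(h_0)$. Then $\tau(8/25)\le\mathcal E_0\le\tau(1/3)+\eta^2/2$. For every $H$, $\mathcal E(H)$ is within $2\eta$ of $\|\varphi_K-\Pi_H\varphi_K\|^2$. By (10), the latter is at least $\tau(2/5)$ for $H<5K/2$ and at most $\tau(2/7)$ for $H>7K/2$. We can therefore fix $\eta$ and $c_0>0$ so that
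$$\mathcal E(H)\ge\mathcal E_0+c_0\quad(H<5K/2),\qquad\mathcal E(H)\le\mathcal E_0-c_0\quad(H>7K/2). \tag{12}$$

Define $\alpha>0$ by $\theta_n(h_0)\sigma^2=\alpha^2\mathcal E_0$, where $\sigma^2=1-\alpha^2(1+\eta^2)/2$. Then $\alpha^2\asymp K^d/n\le\beta^{2s+d}K^{-2s}$. Neither $\alpha$ nor $\bar{\mathcal E}$ depends on the choice of the $\gamma_j$.

Bernstein's inequality gives $|m(x)-m(x')|\le C\alpha\min(1,K|x-x'|)$. Fix $\beta$ small enough that Assumption 3 holds, $|m|\le1/2$, and $q_n(7K/2)\le1/2$. The binary model then lies in $\mathcal P_s$, and $\alpha^2\asymp N_*^{-2s}$.

With $\Theta_k(h)=\mathcal E_0\theta_k(h)/\theta_n(h_0)$, its bias is
$$b_k(H)=\alpha^2(1-q_k(H))\big(\Theta_k(H)-\mathcal E(H)\big).$$
Put $D_k=\Theta_k-\bar{\mathcal E}$. For $h\in\mathcal J$ and $n/2\le k\le2n$, Lemma 1 gives, uniformly in $W$,
$$D_n(h_0)=0,\qquad D_k'(h)\asymp1/K,\qquad D_k(h)-D_{k+1}(h)\asymp1/n. \tag{13}$$

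Let $\epsilon>0$ be a sufficiently small constant, and let $n\le k\le(1+\epsilon)n$. For $H<5K/2$, we have $\Theta_k(H)\le\mathcal E_0$, so (12) gives $b_k(H)\le-c_0\alpha^2/2$. For $H>7K/2$, replacing $q_k(H)$ by the smaller $q_k(h_0)$ in (1) gives $b_k(H)\ge\alpha^2(c_0-C\epsilon)/2$. Together with (11), this shows that
$$|b_k(H)|\ge c\alpha^2\quad(H\notin\mathcal J),\qquad|b_k(H)|\ge\frac{\alpha^2}2\big|D_k(H)-w(H)\gamma_{H-3K}\big|\quad(H\in\mathcal J). \tag{14}$$
Call $\{3K,\dots,3K+W-1\}$ the *window*. By (13), $|D_n(H)|\le CW/K$ in the window, and $|D_n(H)|\ge cW/K$ at the other integers of $\mathcal J$.

**Step 4: Proposition 2.** Take $W=\lfloor\epsilon K^{2/3}\rfloor$ and $\gamma_j^\pm=\pm\rho$. In the window, $|w(H)\gamma_{H-3K}|\ge\rho/4$, while $|D_n(H)|\le\rho/8$ for small $\epsilon$. Both $\rho$ and $W/K$ have order $K^{-1/3}$. Hence (14) gives
$$\inf_H|b_n(H)|\ge cN_*^{-2s-1/3}. \tag{15}$$
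This proves the lower bound for $\mathcal P_s$. The bound for $\mathcal P$ follows from $\mathcal P_0\subset\mathcal P$.

**Step 5: Proposition 3.** Take $W=\lfloor\epsilon K\rfloor$ and $\Delta=\lfloor\epsilon n\rho\rfloor$, so that $\Delta\to\infty$ and $\Delta/n\asymp K^{-1/2}$. Let $H=3K+j$ lie in the window. By (13), $D_k(H)$ is positive for $k\in[n/2,3n/4]$ and negative for $k\in[3n/2,2n]$. There are therefore consecutive multiples $l$ and $l+\Delta$ of $\Delta$ in $[n/2,2n]$ with $D_l(H)\ge0\ge D_{l+\Delta}(H)$. Apply Lemma 4 with
$$\gamma_j^+=D_l(H)/w(H),\qquad\gamma_j^-=D_{l+\Delta}(H)/w(H).$$
These numbers have modulus at most $C\Delta/n\le\rho$.

For each $H$ in the window, we now have $w(H)\gamma_{H-3K}=D_{l'}(H)$ for some multiple $l'$ of $\Delta$. Consider any $k\in[n,(1+\epsilon^2)n]$ at distance at least $\Delta/4$ from all multiples of $\Delta$. In the window, (13) gives $|D_k(H)-D_{l'}(H)|\ge c\Delta/n$. At the other integers of $\mathcal J$, $|D_k(H)|\ge c\epsilon-C\epsilon^2$, which is a positive constant. By (14),
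$$\inf_H|b_k(H)|\ge cN_*^{-2s-1/2}.$$
Such $k$ make up at least a fixed positive fraction of $[n,2n)$, which completes the proof. □

## B PROOFS FOR SECTIONS 4 AND 5

### B.1 Proof of Proposition 4

*Upper bounds.* Let $\widetilde r=\widehat r_G/(1-q_n(G))$. By (5), $\mathbb E\widetilde r-\sigma^2=e_G\le L^2G^{-2s}$. By (6) and Lemma 1(a),
$$\operatorname{Var}\widetilde r\le\frac{32\kappa}{n(1-q_n(G))}\le C\Big(\frac1n+\frac{G^d}{n^2}\Big).$$
Since $(1-\widetilde S)\widehat V=\min(\widehat V,\widetilde r)$, we have $|\widetilde S-S|\le|\widetilde r-\sigma^2|+2|\widehat V-1|$. Thus the pilot attains (3). The output $\widehat H$ of Algorithm 1 satisfies
$$|\widehat S_{\widehat H}-S|\le2|\widetilde S-S|+|\widehat S_H-S|\quad\text{for every }H,$$
so Proposition 2 gives the upper bound in (4).

*Lower bound in (3).* Le Cam's method, applied to the two models in Step 1, gives the term $n^{-1}$. For the other term, attach independent uniform signs $\xi_B$ to the $G^d$ bins and put
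$$m_\xi(x)=\beta G^{-s}\xi_{B(x)}\prod_{j=1}^d\sin(2\pi Gx_j).$$
For small $\beta$, these binary models lie in $\mathcal P_s$ and share the index $S_1=2^{-d}\beta^2G^{-2s}$. With $\xi'$ an independent copy of $\xi$, the $\chi^2$ divergence of their mixture from the model $m=0$ satisfies
$$1+\chi^2=\mathbb E\big(1+\langle m_\xi,m_{\xi'}\rangle\big)^n\le\exp\big(n^2S_1^2/(2G^d)\big)\le e^{\beta^4}.$$
Le Cam's method now gives the lower bound $cS_1^2\asymp n^{-8s/(4s+d)}$.

*Lower bound in (4).* It remains to obtain the term $\delta^2$, where $\delta=N_*^{-2s-1/3}$. We may assume that $n\delta^2$ is a positive power of $n$, since otherwise $\delta^2\le n^{-1}$. Use the model of Step 4.

By the deletion formula in Appendix A.1, replacing one observation changes $\widehat r_H$ by at most $4/n$. McDiarmid's inequality gives $\mathbb P(|\widehat r_H-\mathbb E\widehat r_H|>t)\le2e^{-nt^2/8}$. By a union bound, (7), and (15), with probability tending to one we have $|\widehat S_H-S|\ge c\delta$ for all $H\le n^3$.

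With probability tending to one, $\widehat V>0$ and the first coordinates of the inputs are more than $n^{-3}$ apart. On this event $\widehat S_H=1$ for all $H>n^3$, while $S\le1/4$. Hence $\mathbb E\inf_H(\widehat S_H-S)^2\ge c\delta^2$, which bounds the risk of every $\widehat H$ from below. □

### B.2 Proof of Proposition 5

Take $G=n^3$ and $Y=\xi_{B(X)}\operatorname{sign}\varphi_G(X)$, with independent uniform signs on the $G^d$ bins. For every fixed $\xi$, this model lies in $\mathcal P$ and has $S=1$.

With probability at least $1-1/n$, the inputs occupy distinct bins. Given such inputs, and averaging over $\xi$, the outputs are independent uniform signs. Then $\mathbb E\widehat g_\ell^{\,2}\le8/n$. Bonami's inequality states that $\mathbb EZ^4\le81(\mathbb EZ^2)^2$ for a quadratic polynomial $Z$ in independent uniform signs. It follows that $\mathbb E\max_\ell\widehat g_\ell^{\,4}\le C/n$.

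Also $\bar Y\to0$ and $\widehat V\to1$ in probability, so $\max_\ell|T_\ell|\to0$ in probability under the mixture. By averaging, the same holds along some deterministic sequence of sign vectors $\xi$. Since $S=1$, the claim follows. □
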